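# Nearly Tight Sample Lower Bounds for Nonconvex Minimax Problems with an Unknown Linear Distribution Map and High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples are needed to find an $\epsilon$-stationary point of a stochastic minimax problem with a decision-dependent distribution (SMDD) in the location-scale model $z=Ax+By+\xi$. Gao and Liu obtained the complexities $\mathcal O(\epsilon^{-(4+\delta)})$ and $\mathcal O(\epsilon^{-8})$ for nonconvex-strongly concave and nonconvex-concave objectives. We take the dual domain to be the unit ball and keep their assumptions, which bound the smoothness of the expected loss and the moments of the sample gradients, but not the smoothness of the loss itself.

We prove that every randomized algorithm needs $\tilde\Omega(\kappa\epsilon^{-4})$ and $\tilde\Omega(\epsilon^{-6})$ samples in the two settings. The first bound holds for condition numbers $\kappa$ between a constant and $\epsilon^{-2}/\mathrm{polylog}(1/\epsilon)$. The algorithm may know the loss, know the noise law up to translation, reuse its samples and compute without limit. The hard instances have $n+m=\mathcal O(\log^2(1/\epsilon))$ decision variables, data dimension polynomial in $1/\epsilon$, bounded noise and $A=0$.

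For noise of bounded covariance, both bounds are attained up to logarithms and a factor $(n+m)^2$, the first when $\kappa\le1/\epsilon$. If $A$ and $B$ are known, then $\tilde{\mathcal O}((n+m)\kappa^2\epsilon^{-2})$ and $\tilde{\mathcal O}((n+m)\epsilon^{-4})$ samples suffice.

**Key words.** decision-dependent distributions, nonconvex-(strongly) concave minimax problems, location-scale model, sample complexity, lower bounds

## 1 Introduction

In performative prediction [1], the data react to the decision that is deployed. Its minimax version, SMDD [2], is

$$
\min_{x\in\mathbb R^n}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=\mathbb E_{z\sim\mathcal D(x,y)}[l(x,y,z)],\tag{1}
$$

where $\mathcal Y\subset\mathbb R^m$, $z\in\mathbb R^d$, the loss $l$ is known and the distribution map $\mathcal D$ is not. The goal is a stationary point of $\Phi(x):=\max_{y\in\mathcal Y}\mathcal L(x,y)$. We consider the location-scale model

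$$
z=Ax+By+\xi,\qquad \xi\sim\mathbb P.\tag{2}
$$

The first example below explains why this model looks easy. The second shows the obstruction that we exploit.

**Example 1 (Reusing a sample).** Suppose that $A$ and $B$ are known and $z\sim\mathcal D(x,y)$. Then $z+A(x'-x)+B(y'-y)$ is an exact sample from $\mathcal D(x',y')$. One batch therefore serves all iterations of an optimization method.

**Example 2 (A masked record).** Let $z=\Gamma(y-v)+w+\zeta$, where $\Gamma$ is an unknown Gaussian matrix and $\zeta$ is an integer vector. If the deployed $y$ is close to $v$, then $z\bmod1$ displays the message $w$. If $y$ is far from $v$, then $z\bmod 1$ is almost uniform and hides both $v$ and $w$. Moving the sample from $y$ to $v$ requires knowing $\Gamma$.

The two-stage method of Miller et al. [3] estimates the linear map and then reuses samples as in Example 1; see also [4, 5]. Narang et al. [6] estimate the map online and draw new samples at each step. Gao and Liu [7] apply the online approach to (1). Under (2), their method ASGDA uses $\mathcal O(\epsilon^{-(4+\delta)})$ stochastic gradients, for any $\delta>0$, when $\mathcal L$ is strongly concave in $y$. It uses $\mathcal O(\epsilon^{-8})$ when $\mathcal L$ is concave in $y$.

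For a fixed distribution and smooth samples, uniform convergence gives much smaller sample bounds, $\tilde{\mathcal O}(n\kappa^2\epsilon^{-2})$ and $\tilde{\mathcal O}(n\epsilon^{-4})$ [8]. One may therefore hope that, with few decision variables, sample reuse lowers the exponents of [7] to $2$ and $4$. Under the assumptions of [7], it does not. Our contributions are as follows.

- We prove the sample lower bounds $\tilde\Omega(\kappa\epsilon^{-4})$, for $C\le\kappa\le\epsilon^{-2}\log^{-C}(1/\epsilon)$, and $\tilde\Omega(\epsilon^{-6})$. They hold for all algorithms that deploy feasible decisions. The instances have polylogarithmic decision dimension and polynomial data dimension, and only the maximizer shifts the data.
- For noise of bounded covariance, we give upper bounds that match up to logarithms and a factor $(n+m)^2$, assuming $\kappa\le1/\epsilon$ in the strongly concave case. So, among guarantees polynomial in $n+m$ and independent of $d$, the exponent $4$ in [7] cannot be lowered, and the exponent $8$ can be lowered to $6$ and no further.
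- We identify what causes the hardness. The exponents drop to $2$ and $4$ if $(A,B)$ is known. They also drop if $\nabla l$ has a bounded Lipschitz constant in $z$ and the noise has bounded total variance. Thus our hard loss, although infinitely differentiable, necessarily has large higher derivatives.

Section 2 fixes the model. Section 3 proves the lower bounds, and Section 4 proves the upper bounds. Lemmas are proved in the Appendix.

**Notation.** Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The letter $C$ denotes absolute constants that may change between occurrences. A tilde hides logarithmic factors, and $[L]=\{1,\dots,L\}$.

We close this section with the related lower bounds. For minimization, Carmon et al. [9] proved the deterministic bound $\Omega(\epsilon^{-2})$. Arjevani et al. [10] obtained $\Omega(\epsilon^{-4})$ by revealing each link of a chain with small probability. For minimax problems, after Li et al. [11], the bound $\Omega(\kappa\epsilon^{-4})$ was proved by Zhang, Wu and Yang [12] and by Zhou [13], and the bound $\Omega(\epsilon^{-6})$ by Wu, Gu and Yang [14]. These three results concern zero-respecting algorithms; see also [15, 16].

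All these bounds count oracle calls and allow a large decision dimension. They do not bound the number of samples when the loss is known. Our result does, and it also implies the oracle bounds, up to logarithms, for arbitrary randomized algorithms in polylogarithmic dimension. Extensions in those two directions are posed in [12]. For exact oracles and minimization, recursive hard instances in fixed dimension appear in [17]; see also [18].

Several ingredients of our proof come from earlier work:

- the rare revelation of links, from [10];
- the quadratic lifting of a chain to the dual variable, as in [12];
- the routing of links through weakly curved dual variables, as in [11, 13, 14];
- making a distribution map act as an oracle, as Farina and Perdomo [19] do for a deployment lower bound without the restriction (2);
- conditional disclosure of secrets [20], of which Example 2 is a real-valued form.

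The new step is to make an affine map with a known noise law disclose only local information about a low-dimensional minimax problem.

## 2 Preliminaries and Algorithms

Throughout, $\mathcal Y$ is the closed unit ball. The lower bounds cover every method of the following form.

> **Algorithm 1** (General sampling algorithm)
>
> 1. **Input:** the loss $l$, the accuracy $\epsilon$, the problem constants and a budget $N$.
> 2. For $t=1,\dots,N$, choose $(x^t,y^t)\in\mathbb R^n\times\mathcal Y$ and observe a new sample $z^t\sim\mathcal D(x^t,y^t)$.
> 3. Return $\hat x\in\mathbb R^n$.
>
> Each choice is an arbitrary measurable function of the past observations and a random seed.

This includes ASGDA started in $\mathcal Y$, with any estimation oracle that deploys feasible decisions and whose samples are counted. It also includes two-stage and variance-reduced methods.

**Assumption 1.** $\Phi(0)-\inf\Phi\le1$.

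**Assumption 2.** $\mathcal L$ is $1$-smooth, and $\mathcal L(\cdot,y)$ is $1$-Lipschitz for every $y$.

**Assumption 3.** The loss $l$ is continuously differentiable, and $\mathcal L$ can be differentiated under the expectation over $\xi$. For every $(x,y)$ and $z\sim\mathcal D(x,y)$,

$$
\mathbb E\|\nabla_xl\|\le1,\qquad \mathbb E\|\nabla_zl\|\le1,\qquad \mathbb E\|\nabla l-\mathbb E\nabla l\|^2\le1 .
$$

**Assumption 4.** Model (2) holds, with $\|[A,B]\|_F\le1$ and $\operatorname{Cov}(\xi)\preceq I$.

These are the conditions of [7] for the location-scale model, with all constants set to one. We have added the covariance bound, which makes the map estimable. We also impose one of the next two conditions.

**Assumption 5.** $\mathcal L(x,\cdot)$ is $1/\kappa$-strongly concave for every $x$.

**Assumption 6.** $\mathcal L(x,\cdot)$ is concave for every $x$.

The function $\Phi$ is $1$-weakly convex and $1$-Lipschitz. Put $\Phi_{1/2}(x)=\min_w\{\Phi(w)+\|w-x\|^2\}$, and call the minimizer $\operatorname{prox}(x)$. Then

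$$
\nabla\Phi_{1/2}(x)=2(x-\operatorname{prox}(x)),\qquad \|x-\operatorname{prox}(x)\|\le\tfrac12 .
$$

Under Assumption 5, $\Phi$ is $2\kappa$-smooth and $\nabla\Phi(x)=\nabla_x\mathcal L(x,y^\star(x))$, where $y^\star(x)$ is the maximizer [21, Lemma 4.3]. In that case $\nabla\Phi(\operatorname{prox}(x))=\nabla\Phi_{1/2}(x)$.

**Definition 1.** Under Assumption 5, $\hat x$ is *$\epsilon$-stationary* if $\|\nabla\Phi(\hat x)\|\le\epsilon$. Under Assumption 6, it is *$\epsilon$-stationary* if $\|\nabla\Phi_{1/2}(\hat x)\|\le\epsilon$.

## 3 Lower bounds for SMDD

Subsection 3.1 constructs the hard instances. Subsection 3.2 specializes them to the concave setting. In this section and Appendix A, $\epsilon$ is below an absolute threshold.

### 3.1 Nonconvex-strongly concave SMDD

Set

$$
p=\lceil100\log(1/\epsilon)\rceil,\qquad r=\frac1{64p},\qquad \mathcal V=\{\pm p^{-1/2}\}^p .
$$

Points of $\mathcal V$ are unit vectors, at mutual distance at least $2/\sqrt p>4r$. Let $K=2^J$, where $1\le J\le p$ is chosen below. Fix $v_0\in\mathcal V$. An instance hides *keys* $v_1,\dots,v_K\in\mathcal V$, and we put $v_{K+1}=0$.

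**The objective.** Take the complete binary tree with leaves $1,\dots,K$ from left to right. Leaves have height $0$, and the children of $\alpha$ are $\alpha0$ (left) and $\alpha1$ (right). Let $v_\alpha$ be the key of the rightmost leaf below $\alpha$, so that $v_\alpha=v_{\alpha1}$.

Let $\mathcal I=\{0,\dots,J-1\}\times\{0,1\}$. The variables are $x=(x_i)_{i\in\mathcal I}$ and $y=((u_i)_{i\in\mathcal I},s_1,s_2)$, with every block in $\mathbb R^p$. A non-root node $\alpha$ uses the block $i(\alpha)$ given by its height and side. A block $i$ of height $j$ has weight $a_i=2^j$, so $\sum_ia_i\le2K$. We write $x_*$ for the block of $x$ used by the right child of the root.

Choose smooth radial functions $\chi,\beta,P:\mathbb R^p\to[0,1]$ that are nonincreasing in the radius and constant on the ball of radius $r/8$. We require their first two derivatives to be bounded by $Cp$ and $Cp^2$, and:

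- $\chi(w)=1$ exactly when $\|w\|\le r/4$, and $\chi(w)=0$ exactly when $\|w\|\ge r/2$;
- $\beta(w)=0$ for $\|w\|\ge r$, and its radial slope is at most $-1$ on $[r/4,r/2]$;
- the radial slope of $P$ is at most $-1/10$ on $[r/2,5]$.

Write $\chi_\alpha,\beta_\alpha,P_\alpha$ for their values at $u_{i(\alpha)}-v_\alpha$, with $P_{\rm root}=0$. Put $M_j=j2^{j+1}$. Let $I_k=0$ at each leaf. At a node $\alpha$ of height $j\ge1$, let

$$
\begin{aligned}
T_\alpha&=M_{j-1}\chi_{\alpha0}(1+\chi_{\alpha1})+2^{j-1}(\beta_{\alpha0}+\beta_{\alpha1})+2^j\chi_{\alpha1}P_\alpha,\\
I_\alpha&=T_\alpha+(1-\chi_{\alpha0})I_{\alpha0}+\chi_{\alpha0}(1-\chi_{\alpha1})I_{\alpha1}.
\end{aligned}\tag{3}
$$

Define $F(u)=I_{\rm root}$. Equivalently, $F=\sum_\alpha\omega_\alpha T_\alpha$ over internal nodes, where

$$
\omega_{\rm root}=1,\qquad\omega_{\alpha0}=\omega_\alpha(1-\chi_{\alpha0}),\qquad\omega_{\alpha1}=\omega_\alpha\chi_{\alpha0}(1-\chi_{\alpha1}).
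$$

Increasing $F$ works like a binary counter. When a subtree is finished, its last key is copied one level up, which frees the lower blocks for the next subtree. The following maps pass from one leaf to the next:

$$
S_1(u)=\sum_{k=1}^K\omega_kv_{k-1},\qquad S_2(s_1)=\sum_{k=1}^K\chi(s_1-v_{k-1})v_k,\qquad Q(u,s_2)=\sum_{k=1}^K\chi(s_2-v_k)P_k .
$$

We need three truncations. Let $\tau(w)=\vartheta(\|w\|)w/\|w\|$, where $\vartheta$ is smooth, concave, the identity on $[0,3]$ and constant on $[4,\infty)$. Then $\|\tau\|\le4$, $\|\nabla\tau\|\le1$ and $\|\nabla^2\tau\|\le C$. Let $\bar\tau(w)=R\tau(w/R)$, with an absolute $R\ge2$ so large that $\|\nabla^2\bar\tau\|\le1/16$. Let $H$ be smooth, radial and nondecreasing in the radius. We take it to vanish for $\|w\|\le2$, to have slope $1$ for $\|w\|\ge3$, and to have first two derivatives bounded by $C$.

Put

$$
g(w,w')=\langle\bar\tau(w),w'\rangle-\tfrac12\|w\|^2-\tfrac12\|w'\|^2 .
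$$

This equals $-\frac12\|w-w'\|^2$ when $\|w\|\le6$. If $\|w'\|\le4$, the Hessian of $g(\cdot,w')$ lies between $-\frac54I$ and $-\frac34I$, so $g(\cdot,w')$ has maximum $0$ at $w'$.

For a large absolute constant $C_1$, set $\Lambda=C_1p^5$, $\lambda=100\Lambda$ and $\eta=1/(100\Lambda^2)$. Define

$$
\begin{aligned}
G(y)&=-F(u)+\eta\, g(s_1,S_1(u))+\eta^2g(s_2,S_2(s_1))-\eta^3Q(u,s_2),\\
f(x,y)&=\lambda\sum_{i\in\mathcal I}a_i\big[g(u_i,\tau(x_i))+H(x_i)\big]+G(y),
\end{aligned}\tag{4}
$$

and $\Psi(x)=\max_{y\in\mathbb R^m}f(x,y)$. At the maximizer, $u$ follows $x$, the block $s_1$ copies the current key, and $s_2$ looks up the next key. The only term that links a key to its successor is

$$
\Xi(y)=\eta^2\langle\bar\tau(s_2),S_2(s_1)\rangle .
$$

The first lemma describes the geometry of $f$.

**Lemma 1.** *Suppose that $v_0,\dots,v_K$ are distinct. For a direction $h=(h_x,h_u,h_1,h_2)$, put*

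$$
\mathcal N(h)=\lambda\sum_ia_i(\|h_{x,i}\|^2+\|h_{u,i}\|^2)+\eta\|h_1\|^2+\eta^2\|h_2\|^2 .
$$

*There is an absolute $C_2\ge1$ such that the following hold.*

*(a) $|h^\top\nabla^2f\,h|\le C_2\mathcal N(h)$, and $h^\top\nabla^2f\,h\le-\frac12\mathcal N(h)$ if $h_x=0$. Also $\|\nabla_{x_i}f\|\le C_2\lambda a_i$ and $\|\nabla\Xi\|\le\eta$.*

*(b) Every block of the maximizer of $f(x,\cdot)$ has norm at most $5$, and $\Psi(0)-\inf\Psi\le\lambda K$.*

*(c) If $\|x_*-v_K\|>1/4$, then $\|\nabla_{x_i}\Psi(x)\|\ge\eta^3a_i/10$ for some $i$.*

*Proof.* See Appendix A.1. ∎

**Scaling.** Put

$$
c=\frac1{C_2},\qquad\rho=\frac{20\sqrt\lambda}{c\eta^3}\,\epsilon,\qquad\nu=\frac{c\kappa}2,\qquad q=\frac{\rho^2}\nu .
$$

Then $p^{30}\epsilon\le\rho\le p^{33}\epsilon$. We assume

$$
2/c\le\kappa\le1/(100\rho^2),\tag{5}
$$

and let $K$ be the largest power of two with $100\lambda\rho^2K\le1$. The decision variables of the instance are

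$$
X=\big(\rho\sqrt{\lambda a_i}\,x_i\big)_i,\qquad Y=\Big(\big(\rho\sqrt{\lambda a_i}\,u_i\big)_i,\ \rho\sqrt{\nu\eta}\,s_1,\ \rho\eta\sqrt\nu\,s_2\Big),\tag{6}
$$

with $Y\in\mathcal Y$. In the construction and its analysis, lower-case $x,y$ are the unscaled coordinates of $X,Y$. For $b\in\{0,1\}$, define

$$
f^b=f+(b/q-1)\,\Xi .
$$

If $b$ is Bernoulli with mean $q$, then $\mathbb Ef^b=f$.

**The data.** Set $N_0=\lfloor K/(10q)\rfloor$, $L=10N_0^2$ and $W=\lceil\epsilon^{-30}\rceil$. For $\iota\in[2L]$, let $b(\iota)=\mathbf 1\{\iota>L\}$. The data vector has one scalar coordinate $z_0=\zeta_0$. It also has one record in $\mathbb R^{3p}$ for each $\iota\in[2L]$, each of the $2J+2$ blocks $y_i$ of $y$, and each $0\le k\le K$:

$$
z_{\iota ik}=\Gamma_{\iota ik}(y_i-v_k)+\tfrac14\big(0_{2p},\ b(\iota)\sqrt p\,v_{k+1}\big)+\zeta_{\iota ik},\qquad\Gamma_{\iota ik}\in\mathbb R^{3p\times p}.\tag{7}
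$$

The noise $\zeta$ has the following fixed law. Draw a Bernoulli variable $b$ with mean $q$, and then draw $\zeta_0$ uniformly from $\{\iota:b(\iota)=b\}$. Given $\zeta_0$, all other coordinates are independent. They are uniform on $\{0,\dots,W-1\}$ in the records with $\iota=\zeta_0$, and uniform on $[0,W)$ elsewhere.

The map (7) is affine in $Y$, and the sizes satisfy

$$
N_0\le\kappa\rho^{-4}\le\epsilon^{-6},\qquad d\le Cp^2KN_0^2\le\kappa^2\epsilon^{-10}\le\epsilon^{-14}.\tag{8}
$$

We draw an instance at random. The keys are independent and uniform on $\mathcal V$, and the entries of the matrices $\Gamma_{\iota ik}$ are independent Gaussians with mean $0$ and variance $p$. Let $\mathcal G$ be the event that:

- **(G1)** $v_0,\dots,v_K$ are distinct;
- **(G2)** every row of every $\Gamma_{\iota ik}$ has norm at most $2p$;
- **(G3)** for all $(\iota,i,k)$ and $v\in\mathcal V\setminus\{v_k\}$, one of the first $2p$ coordinates of $\Gamma_{\iota ik}(v-v_k)$ is at distance at least $1/4$ from $\mathbb Z$.

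The next lemma shows that a single public loss recovers $f^b$ near the deployed point.

**Lemma 2.** *We have $\Pr(\mathcal G)\ge1-\epsilon$. There is a $C^\infty$ loss $l$, depending on neither the keys nor the matrices, with the following property on $\mathcal G$. For every $(X,Y)\in\mathbb R^n\times\mathbb R^m$ and every $z$ generated there by (7),*

$$
l(X',Y',z')=c\rho^2f^{b(z_0)}(x',y')\quad\text{for all }(X',Y',z')\text{ near }(X,Y,z).
$$

*Proof.* See Appendix A.2. ∎

The last lemma shows that the samples do not allow an algorithm to skip ahead.

**Lemma 3.** *Run any Algorithm 1 with $N\le N_0$ on the random instance. In unscaled coordinates, its output satisfies $\Pr(\|\hat x_*-v_K\|\le1/2)\le1/5$.*

*Proof.* See Appendix A.3. ∎

The three lemmas give the main result.

**Theorem 1.** *There are absolute constants $C,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $C\le\kappa\le\epsilon^{-2}\log^{-C}(1/\epsilon)$. Then there are dimensions*

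$$
n,m\le C\log^2(1/\epsilon),\qquad d\le\kappa^2\epsilon^{-10},
$$

*a $C^\infty$ loss $l$, and a law $\mathbb P_0$ on the unit ball of $\mathbb R^d$, such that the following holds. Consider any Algorithm 1, which may depend on $l$ and $\mathbb P_0$, with*

$$
N\le\kappa\,\epsilon^{-4}\log^{-C}(1/\epsilon).
$$

*There is an instance with $A=0$ and with $\mathbb P$ a translate of $\mathbb P_0$ that satisfies Assumptions 1–5, and on which the output $\hat X$ obeys*

$$
\Pr\Big(\min\big\{\|\nabla\Phi(\hat X)\|,\ \|\nabla\Phi_{1/2}(\hat X)\|\big\}\le\epsilon\Big)\le\frac14 .
$$

*Proof.* For large $C$, the range of $\kappa$ implies (5). Moreover,

$$
N_0\ge\frac{\nu}{4000\lambda\rho^4}\ge\kappa\epsilon^{-4}\log^{-C}(1/\epsilon).
$$

The dimensions are $n=2Jp$, $m=(2J+2)p$ and (8). We first check the assumptions on $\mathcal G$.

By Lemma 2, $\mathcal L(X,Y)=c\rho^2f(x,y)$. The image of a direction $h$ under (6) has squared length between $\rho^2\mathcal N(h)$ and $\nu\rho^2\mathcal N(h)$. By Lemma 1(a), $\mathcal L$ is therefore $1$-smooth, and it is strongly concave in $Y$ with modulus $c/(2\nu)=1/\kappa$. Also

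$$
\|\nabla_X\mathcal L\|^2\le\rho^2\lambda\sum_ia_i\le1 .
$$

This gives Assumptions 2 and 5.

By Lemma 1(b), the unconstrained maximizer satisfies $\|Y\|^2\le25\rho^2(2\lambda K+2\nu)\le1$. Hence $\Phi(X)=c\rho^2\Psi(x)$, and the initial gap is at most $\rho^2\lambda K\le1$. This is Assumption 1.

Lemma 2 shows that $\nabla_zl=0$ and $\nabla_Xl=\nabla_X\mathcal L$ almost surely. The function $\Xi$ depends only on $s_1$ and $s_2$, which (6) multiplies by at least $\rho\eta\sqrt\nu$. Thus $\|\nabla_Y(c\rho^2\Xi)\|\le\rho/\sqrt\nu$, and $\nabla l$ has variance at most $\rho^2/(\nu q)=1$. This is Assumption 3.

By (G2), the linear part of (7) has a deterministic bound. Multiply $z$ by a small fixed constant and undo this factor inside $l$, so that $\|B\|_F\le1$ and $\|\zeta\|\le1$. Neither the available information nor the preceding estimates change. Assumption 4 now holds, and $\mathbb P_0$ is the law of the rescaled noise.

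Next, if $\|x_*-v_K\|>1/4$, then Lemma 1(c) gives

$$
\|\nabla\Phi(X)\|\ge\frac{c\rho^2}{\rho\sqrt{\lambda a_i}}\cdot\frac{\eta^3a_i}{10}\ge2\epsilon .\tag{9}
$$

Suppose that either gradient in the theorem has norm at most $\epsilon$. Then $\hat X$ or $\operatorname{prox}(\hat X)$ is a point $X$ with $\|\nabla\Phi(X)\|\le\epsilon$ and $\|X-\hat X\|\le\epsilon/2\le\rho/4$. By (6) and (9), $\|\hat x_*-v_K\|\le1/2$. By Lemmas 2 and 3, this event has conditional probability at most $1/(5(1-\epsilon))\le1/4$ given $\mathcal G$. Some instance in $\mathcal G$ therefore has the stated property. ∎

On these instances, least squares with the design $\pm e_1,\dots,\pm e_m$ estimates $B$ from $t\ge2m$ samples with mean squared Frobenius error $\mathcal O(m^2/t)$. This is the estimation rate used in [7], with a polylogarithmic constant. That rate controls the bias of a gradient, but it does not allow a sample to be moved to another decision.

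One sample also simulates one call of the bounded-variance oracle $\nabla(c\rho^2f^b)$. Theorem 1 thus gives the same lower bound for every randomized stochastic first-order method that queries $\mathbb R^n\times\mathcal Y$ with new noise at each call.

### 3.2 Nonconvex-concave SMDD

Only the two blocks $s_1,s_2$ grow with $\kappa$ in (6). For this reason the unit dual ball accommodates condition numbers close to $\epsilon^{-2}$.

**Theorem 2.** *There is an absolute $C$ such that, for all sufficiently small $\epsilon$, the following holds with a fixed $C^\infty$ loss, $n,m\le C\log^2(1/\epsilon)$ and $d\le\epsilon^{-14}$. For every Algorithm 1 with $N\le\epsilon^{-6}\log^{-C}(1/\epsilon)$, there is an instance satisfying Assumptions 1–4 and 6 on which the output is $\epsilon$-stationary with probability at most $1/4$. The instance has $A=0$ and bounded noise whose law is known up to translation.*

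*Proof.* Apply Theorem 1 with the largest admissible $\kappa$, and double its constant $C$. Assumption 5 implies Assumption 6. ∎

## 4 Upper bounds for SMDD

This section shows that the lower bounds are nearly attained and that they depend on the map being unknown. The methods are standard: the proximal scheme of [22, 23], uniform estimation as in [8], and the two-stage idea of [3]. We give proofs because those works use different assumptions.

### 4.1 Unknown distribution map

We first bound the cost of one proximal step.

**Lemma 4.** *Let Assumptions 2–4 hold and let $\mu,\delta\in(0,1]$. Suppose that $\mathcal L$ is $\mu$-strongly concave in $y$, or that it is concave and is replaced by $\mathcal L-\frac\mu2\|y\|^2$. Given $x$, one can compute $x'$ with $\mathbb E\|x'-\operatorname{prox}(x)\|^2\le\delta^2$ from*

$$
\mathcal O\big((n+m)^2(\mu^{-2}+\mu^{-1}\delta^{-2})\log(2/\delta)\big)
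$$

*samples, using at most as many evaluations of $\nabla l$.*

*Proof.* See Appendix B.1. ∎

We also use the following fact. If two $1$-strongly convex functions differ by at most $\theta$ at both of their minimizers $x_1,x_2$, then adding their quadratic growth inequalities gives

$$
\|x_1-x_2\|^2\le2\theta.\tag{10}
$$

**Theorem 3.** *Let Assumptions 1–4 hold and let $\epsilon\le1$. For every $d$, an $\epsilon$-stationary point can be found with probability at least $2/3$ using*

*(a) $\tilde{\mathcal O}((n+m)^2\kappa\epsilon^{-4})$ samples and gradient evaluations, under Assumption 5 with $\kappa\le1/\epsilon$;*

*(b) $\tilde{\mathcal O}((n+m)^2\epsilon^{-6})$ samples and gradient evaluations, under Assumption 6.*

*Proof.* Put $\delta=\epsilon/30$. In (a), take $\mu=1/\kappa$. In (b), work with the regularized objective for $\mu=\delta^2$, whose initial gap is at most $2$. Start at $x^0=0$ and obtain $x^{t+1}$ from $x^t$ by Lemma 4. The definition of the envelope gives

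$$
\Phi_{1/2}(x^{t+1})\le\Phi_{1/2}(x^t)-\|x^t-\operatorname{prox}(x^t)\|^2+\|x^{t+1}-\operatorname{prox}(x^t)\|^2 .
$$

Sum over $0\le t<\lceil2\delta^{-2}\rceil$ and choose $\bar x$ uniformly among these iterates. Then $\mathbb E\|\nabla\Phi_{1/2}(\bar x)\|\le2\sqrt2\,\delta\le\epsilon/10$.

In (a), apply Lemma 4 at $\bar x$ with accuracy $\delta/\kappa$ and return the result $\hat x$. Since $\Phi$ is $2\kappa$-smooth, $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon/10+2\delta=\epsilon/6$. The total cost is $\tilde{\mathcal O}((n+m)^2(\kappa\epsilon^{-4}+\kappa^3\epsilon^{-2}))$.

In (b), return $\bar x$. Regularization changes $\Phi$ by at most $\mu/2$. By (10), it changes the envelope gradient by at most $2\delta$, so the expected stationarity measure is again at most $\epsilon/6$. Markov's inequality finishes both cases. ∎

### 4.2 When samples can be reused

We consider two conditions, each of which makes Example 1 usable.

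- **(K)** The matrices $A$ and $B$ are known.
- **(S)** The gradient $\nabla l$ is $\ell_z$-Lipschitz in $z$ everywhere, for a known $\ell_z\ge1$, and $\operatorname{tr}\operatorname{Cov}(\xi)\le1$.

Put $D=n+m$ under (K), and $D=(n+m)^2\ell_z^2$ under (S).

**Lemma 5.** *Let Assumptions 2–4 and either (K) or (S) hold, and let $\epsilon,\delta\le1$. From $\tilde{\mathcal O}(D\delta^{-2})$ samples, one can estimate $\nabla\mathcal L$ within $\delta$ at all points of a $\delta$-net of*

$$
\mathcal B=\{\|x\|\le4/\epsilon+1\}\times\mathcal Y,
$$

*with probability at least $2/3$.*

*Proof.* See Appendix B.2. ∎

**Theorem 4.** *Let Assumptions 1–4 and either (K) or (S) hold, and let $\epsilon\le1$. With unrestricted computation, an $\epsilon$-stationary point can be found with probability at least $2/3$ from $\tilde{\mathcal O}(D\kappa^2\epsilon^{-2})$ samples under Assumption 5, and from $\tilde{\mathcal O}(D\epsilon^{-4})$ samples under Assumption 6.*

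*Proof.* Work on the event of Lemma 5. Choose any $\mathcal L'$ that satisfies Assumptions 1 and 2 and the relevant concavity assumption, and whose gradient is within $\delta$ of the estimates. The true $\mathcal L$ is one candidate. Then $\|\nabla\mathcal L-\nabla\mathcal L'\|\le4\delta$ on $\mathcal B$.

Let $\Phi'$ be the primal function of $\mathcal L'$, and return a minimizer $\hat x$ of $\Phi'(x)+\frac\epsilon4\|x\|$. Then $\|\hat x\|\le4/\epsilon$ and

$$
\Phi'(x)\ge\Phi'(\hat x)-\tfrac\epsilon4\|x-\hat x\|\quad\text{for all }x.\tag{11}
$$

Under Assumption 5, (11) gives $\|\nabla\Phi'(\hat x)\|\le\epsilon/4$. The two dual maximizers at $\hat x$ differ by at most $4\kappa\delta$, so the primal gradients differ by at most $8\kappa\delta$. Take $\delta=\epsilon/(16\kappa)$.

Under Assumption 6, (11) puts the proximal point for $\Phi'$ within $\epsilon/4$ of $\hat x$. Both proximal points lie in the ball of radius $1/2$ around $\hat x$, on which $\Phi-\Phi'$ is within $6\delta$ of a constant. By (10), they differ by at most $\sqrt{12\delta}$. Take $\delta=\epsilon^2/200$. ∎

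For fixed admissible $\kappa$, and also in the concave case, revealing $B$ thus lowers the worst-case sample complexity on the hard instances by a factor $\tilde\Omega(\epsilon^{-2})$. We have not determined the smallest data dimension at which this separation occurs, nor the optimal complexity in the Polyak–Łojasiewicz setting of [7].

# Appendix

## A Proofs of the lemmas in Section 3

### A.1 Proof of Lemma 1

**Derivative bounds.** We have $M_j=2M_{j-1}+2^{j+1}$. Induction in (3) gives $0\le T_\alpha\le I_\alpha\le M_j$ at height $j$. Also $\omega_{\alpha0}+\omega_{\alpha1}\le\omega_\alpha$, so the weights at any one height sum to at most $1$. These facts hold for arbitrary values of the $\chi_\alpha,\beta_\alpha,P_\alpha$ in $[0,1]$.

Let $F_j$ be the sum of $\omega_\alpha T_\alpha$ over the nodes of height $j$. It depends only on blocks of height at least $j-1$. Nodes sharing a block have distinct keys. Hence, near any given $u$, the functions $\chi_\alpha$ and $\beta_\alpha$ vanish for all but at most one node per block.

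Locally, $F_j$ is therefore a polynomial in at most $6J$ of the quantities $\chi_\alpha,\beta_\alpha,P_\alpha$. It is affine in each of them, and it takes values in $[0,M_j]$ on the unit cube. Its first and second partial derivatives on the cube are thus at most $M_j$ and $2M_j$ in absolute value. The chain rule gives $\|\nabla F_j\|,\|\nabla^2F_j\|\le Cp^52^j$. Summing over $j$, for $C_1$ large,

$$
\|\nabla_{u_i}F\|\le\Lambda a_i,\qquad|h_u^\top\nabla^2F\,h_u|\le\Lambda\sum_ia_i\|h_{u,i}\|^2 .\tag{12}
$$

The same argument gives $\|S_1\|\le1$ and bounds the first two derivatives of $S_1$ by $Cp^4$. Each of $S_2$ and $Q$ has locally at most one nonzero summand, so $\|S_2\|\le1$ and $0\le Q\le1$. Since $\bar\tau$ is bounded, we may enlarge $C_1$ so that $\Lambda$ also bounds:

- the first two derivatives of $Q$, and the gradient of $\Xi/\eta^2$;
- the $u$-gradient and the $uu$ and $us_1$ Hessian blocks of $g(s_1,S_1(u))$;
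- the $s_1$-gradient and the $s_1s_1$ and $s_1s_2$ Hessian blocks of $g(s_2,S_2(s_1))$.

**(a)** Let $h_x=0$. The second derivatives of the terms $g$ in their first arguments contribute between $-\frac54\mathcal N(h)$ and $-\frac34\mathcal N(h)$. The remaining contribution has absolute value at most

$$
\Lambda\sum_ia_i\|h_{u,i}\|^2+\eta\Lambda\big(\|h_u\|^2+2\|h_u\|\|h_1\|\big)+\eta^2\Lambda\big(\|h_1\|^2+2\|h_1\|\|h_2\|\big)+\eta^3\Lambda\big(\|h_u\|^2+\|h_2\|^2\big).
$$

By the inequality $2\Lambda ab\le8\Lambda^2a^2+b^2/8$, this is at most

$$
2\Lambda\sum_ia_i\|h_{u,i}\|^2+\eta\big(\tfrac18+9\eta\Lambda^2\big)\|h_1\|^2+\eta^2\big(\tfrac18+\eta\Lambda\big)\|h_2\|^2\le\tfrac14\mathcal N(h).
$$

This proves the Hessian bounds when $h_x=0$. The variable $x_i$ occurs only in $\lambda a_i[g(u_i,\tau(x_i))+H(x_i)]$. The bracket has Hessian and $x_i$-gradient bounded by an absolute constant. Together with $\eta^2\Lambda\le\eta$, this proves (a).

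**(b)** By (12), $\|\nabla_{u_i}G\|\le2\Lambda a_i$. At the maximizer, the first-order conditions and the $\frac34$-strong concavity of $g(\cdot,w')$ give

$$
\|u_i-\tau(x_i)\|\le\frac{8\Lambda}{3\lambda}\le\frac1{30},\qquad\|s_1-S_1(u)\|,\ \|s_2-S_2(s_1)\|\le\tfrac43\eta\Lambda\le1 .\tag{13}
$$

So all blocks have norm at most $5$. Every term of $f(0,y)$ is nonpositive, which gives $\Psi(0)\le0$. For any $x$, the choice $u_i=\tau(x_i)$, $s_1=S_1(u)$, $s_2=S_2(s_1)$ gives $\Psi(x)\ge-M_J-1\ge-\lambda K$.

**(c)** Let $y$ be the maximizer at $x$. The first-order condition is $\lambda a_i(u_i-\tau(x_i))=\nabla_{u_i}G$. By Danskin's formula,

$$
\nabla_{x_i}\Psi(x)=\nabla\tau(x_i)^\top\nabla_{u_i}G(y)+\lambda a_i\nabla H(x_i).\tag{14}
$$

If some $\|x_i\|\ge3$, this has norm at least $(\lambda-2\Lambda)a_i$, and we are done. Assume from now on that all $\|x_i\|<3$, so that $\tau$ is the identity near each $x_i$.

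By (13) and the hypothesis, the right child of the root has $\chi=0$. Walk down from the root, always moving to the first child, from left to right, with $\chi<1$. Stop as soon as the current non-root node $\alpha$ satisfies one of the following:

1. $0<\chi_\alpha<1$;
2. $\chi_\alpha=0$ and both children of $\alpha$ have $\chi=1$;
3. $\chi_\alpha=0$ and $\alpha$ is a leaf.

Let $i=i(\alpha)$. Let $\partial$ denote differentiation in $u_i$ along $e=(v_\alpha-u_i)/\|v_\alpha-u_i\|$. The vector $\nabla H(x_i)$ is a nonnegative multiple of $x_i$ and vanishes unless $\|x_i\|\ge2$. In that case, (13) gives

$$
\langle v_\alpha-u_i,x_i\rangle\le\tfrac{31}{30}\|x_i\|-\|x_i\|^2<0 .
$$

So $\langle e,\nabla H(x_i)\rangle\le0$. By (14), it suffices to show that $\partial G\le-\eta^3a_i/10$.

Every proper non-root ancestor of $\alpha$ has $\chi=0$. Every left sibling of a node on the walk has $\chi=1$. None of these nodes uses block $i$. Hence, by (3), as a function of $u_i$ alone, $F$ equals $I_\pi$ plus a constant, where $\pi$ is the parent of $\alpha$.

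The block $u_i$ enters $I_\pi$ only through $\chi_\alpha$, $\beta_\alpha$ and, if $\alpha$ is internal, $P_\alpha$. The coefficients of the last two are nonnegative. If $\pi$ has height $j$, then

$$
\frac{\partial I_\pi}{\partial\chi_{\pi0}}=M_{j-1}(1+\chi_{\pi1})-I_{\pi0}+(1-\chi_{\pi1})I_{\pi1}\ge0,\qquad
\frac{\partial I_\pi}{\partial\chi_{\pi1}}=\chi_{\pi0}(M_{j-1}-I_{\pi1})+2^jP_\pi\ge0 .
$$

All three quantities have nonnegative derivative along $e$. So every contribution to $\partial F$ is nonnegative.

In case 1, the term $a_i\beta_\alpha$ gives $\partial F\ge a_i$. In case 2, the coefficient of $P_\alpha$ is $a_i$, and $r/2\le\|u_i-v_\alpha\|\le5$, so $\partial F\ge a_i/10$. In both cases,

$$
\partial G\le-a_i/10+2\eta\Lambda\le-a_i/20 .
$$

In case 3, let $\alpha$ be leaf $k$. Then $a_i=1$ and $\omega_k=1$, so $S_1(u)=v_{k-1}$. The map $S_2$ equals $v_k$ near $v_{k-1}$, and $Q(u,\cdot)$ is constant near $v_k$. Thus $(v_{k-1},v_k)$ is a critical point of the strongly concave function $G(u,\cdot,\cdot)$, and it must equal $(s_1,s_2)$. At this point the $u$-gradient of $g(s_1,S_1(u))$ vanishes, and $Q=P_k$. Therefore

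$$
\partial G=-\partial F-\eta^3\partial P_k\le-\eta^3/10 .\qquad∎
$$

### A.2 Proof of Lemma 2

Let $Z$ be Gaussian with any mean and variance $\sigma^2\ge1$. The Fourier series of the density of $Z\bmod1$ gives

$$
d_{\rm TV}\big(Z\bmod1,\ \mathrm{Unif}[0,1)\big)\le\sum_{j\ge1}e^{-2\pi^2j^2\sigma^2}\le2e^{-2\pi^2\sigma^2}.\tag{15}
$$

**Probability of $\mathcal G$.** Condition (G1) fails with probability at most $(K+1)^22^{-p}$. By the chi-squared tail bound, a given row violates (G2) with probability at most $e^{-p/2}$. For $v\ne v_k$, the coordinates of $\Gamma_{\iota ik}(v-v_k)$ are independent with variance at least $4$. By (15), a given matrix violates (G3) with probability at most $2^p(0.51)^{2p}\le e^{-p/2}$. Since $e^{-p/2}\le\epsilon^{50}$, a union bound with (8) gives $\Pr(\mathcal G)\ge1-\epsilon$.

**How the keys enter $f^b$.** An *atom of type $(i,k)$* is an expression $\theta(y,v_k,bv_{k+1})$. Here $\theta(y,v,w)$ is a fixed function, smooth in $(y,w)$, that vanishes whenever $\|y_i-v\|\ge r$.

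On (G1), $f^b$ is a fixed polynomial in key-independent smooth functions of $(x,y)$ and in the following atoms, where vectors are read coordinatewise:

$$
\begin{gathered}
\chi_\alpha,\qquad\beta_\alpha,\qquad\chi_{\alpha1}P_\alpha,\qquad\chi_\alpha v_\alpha,\qquad\chi(s_2-v_k)P_k,\\
\chi(s_1-v_k),\qquad\chi(s_1-v_k)\langle\bar\tau(s_2),bv_{k+1}\rangle .
\end{gathered}
$$

The third expression is an atom because $v_\alpha=v_{\alpha1}$. So the claim holds for $F$ and $Q$.

For $S_1$, the key $v_0$ is fixed. For $k\ge2$, let $\gamma$ be the left child of the lowest common ancestor of leaves $k-1$ and $k$. Then $\omega_k$ contains the factor $\chi_\gamma$, and $v_\gamma=v_{k-1}$. So $\omega_kv_{k-1}$ has the required form.

Finally, $\|S_2\|^2=\sum_{k<K}\chi(s_1-v_k)^2$. The only other occurrence of $S_2$ in $f^b$ is $(b/q)\Xi$, which is $\eta^2/q$ times the sum of the atoms of the last kind.

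**The loss.** Choose smooth functions on $\mathbb R$ as follows.

- $\phi_0$ is $1$-periodic, equals $1$ within $1/10$ of $\mathbb Z$, and vanishes at distance at least $1/6$ from $\mathbb Z$.
- $\phi_1$ is $1$-periodic and equals $a$ within $1/10$ of $a/4+\mathbb Z$, for each $a\in\{-1,0,1\}$.
- $\phi_2$ equals $1$ on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$.

For each record, define a check value and a decoded message:

$$
o_{\iota ik}(z)=\prod_{j=1}^{2p}\phi_0(z_{\iota ik,j}),\qquad w_{\iota ik}(z)=p^{-1/2}\big(\phi_1(z_{\iota ik,2p+j})\big)_{j=1}^p .
$$

Obtain $l_\iota$ from the polynomial above by replacing each atom of type $(i,k)$ with

$$
o_{\iota ik}(z)\sum_{v\in\mathcal V}\theta\big(y,v,w_{\iota ik}(z)\big).\tag{16}
$$

Set $l=c\rho^2\sum_\iota\phi_2(z_0-\iota)\,l_\iota$. This function is smooth and involves no hidden parameter.

Assume $\mathcal G$, and let $z$ be generated at $y$ with $z_0=\iota$. Near $z$, we have $l=c\rho^2l_\iota$. The noise in the records read by $l_\iota$ is an integer vector, so the periodic decoders ignore it. We compare each atom with (16).

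If $y_i$ is at distance more than $r$ from $\mathcal V$, both vanish nearby. Otherwise there is exactly one $v\in\mathcal V$ with $\|y_i-v\|\le r$. By (G2), each coordinate of $\Gamma_{\iota ik}(y_i-v)$ is then at most $1/32$ in absolute value.

- If $v=v_k$, then $o_{\iota ik}=1$ and $w_{\iota ik}=b(\iota)v_{k+1}$ near $z$. So (16) equals the atom nearby.
- If $v\ne v_k$, then (G3) gives a check coordinate at distance at least $1/4-1/32>1/6$ from $\mathbb Z$. So $o_{\iota ik}=0$ near $z$, and the atom also vanishes near $y$.

Thus (16) and the atom agree on a neighborhood in every case. ∎

### A.3 Proof of Lemma 3

We change the experiment three times. Each time, we bound the total variation distance between the joint laws of the keys and the output. Let $\iota_t$ be the index $\zeta_0$ of round $t$, and let $b_t=b(\iota_t)$. These variables can be drawn in advance, independently of the instance and the seed.

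**Step 1: only fractional parts matter.** A feasible $Y$ has unscaled blocks of norm at most $1/(\rho\eta)\le1/\epsilon$. On $\mathcal G$, every coordinate of the shift $z-\zeta$ in (7) is therefore at most $\epsilon^{-2}$ in absolute value.

In round $t$, replace the shift by zero in the records with $\iota\ne\iota_t$, and by its fractional part in the records with $\iota=\iota_t$. The first change translates a uniform law on $[0,W)$. The second translates a uniform law on $W$ consecutive integers by an integer. Each coordinate therefore changes by at most $(\epsilon^{-2}+1)/W$ in total variation. By (8), the total cost of this step is at most

$$
\Pr(\mathcal G^c)+Nd(\epsilon^{-2}+1)/W\le2\epsilon .
$$

The observation is now a function of independent noise, of $\iota_t$, and of the residues

$$
R^t_{ik}=\Big[\Gamma_{\iota_tik}(y_i^t-v_k)+\tfrac14\big(0_{2p},\ b_t\sqrt p\,v_{k+1}\big)\Big]\bmod1 .
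$$

**Step 2: the matrices are new in every round.** Two of the indices $\iota_t$ coincide with probability at most $N^2/(2L)\le1/20$. Given distinct indices, the matrices used in different rounds are independent. So, at a cost of $1/20$, we may draw new Gaussian matrices in every round.

**Step 3: later keys are invisible.** Put $k_t=b_1+\dots+b_{t-1}$. In the final experiment, replace $R^t_{ik}$ by an independent uniform vector whenever $k>k_t$.

In this experiment, round $t$ uses only keys of index at most $k_{t+1}$. Given all the indices $\iota_t$, the query of round $t$ is therefore independent of the keys $v_k$ with $k>k_t$. The same holds for the output, with $t=N+1$.

For a fixed $w$ and a uniform $v\in\mathcal V$, the event $\|w-v\|\le1/2$ implies $w\neq0$ and $\langle v,w/\|w\|\rangle\ge\sqrt3/2$. Hoeffding's inequality gives

$$
\Pr(\|w-v\|\le1/2)\le e^{-3p/8}\le\epsilon^{37}.\tag{17}
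$$

Call round $t$ *bad* if $\|y^t_i-v_k\|\le1/2$ for some block $i$ and some $k_t<k\le K$. In the final experiment, a bad round occurs with probability at most $N(2J+2)K\epsilon^{37}$.

In a round that is not bad, each replaced coordinate was a Gaussian of variance at least $p/4$, reduced modulo $1$. These coordinates were independent given the keys and the past. By (15), we can couple the last two experiments so that, up to the first bad round, they separate with probability at most $2de^{-4p}$ per round. By (8), the total cost of this step is at most $\epsilon$.

In the final experiment, (17) and Markov's inequality give

$$
\Pr(\|\hat x_*-v_K\|\le1/2)\le\Pr(k_{N+1}\ge K)+\epsilon^{37}\le\frac{Nq}K+\epsilon^{37}\le\frac1{10}+\epsilon .
$$

The probability in the original experiment is at most $1/10+1/20+4\epsilon\le1/5$. ∎

## B Proofs of the lemmas in Section 4

Write $w=(x,y)$, $\Theta=[A,B]$ and $k=n+m$. By the chain rule, $\nabla\mathcal L(w)=\mathbb E\big[[I,\Theta^\top]\nabla l(w,z)\big]$. The random vector inside this expectation has variance at most $2$.

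### B.1 Proof of Lemma 4

For each $j\in[k]$, draw new samples $z_j^\pm\sim\mathcal D(\pm e_j)$. Let $\hat\Theta$ have columns $(z_j^+-z_j^-)/2$. For an independent $z\sim\mathcal D(w)$, the vector $[I,\hat\Theta^\top]\nabla l(w,z)$ is an unbiased estimate of $\nabla\mathcal L(w)$. Each column of $\hat\Theta-\Theta$ has mean zero and covariance at most $I/2$, and $\mathbb E\|\nabla_zl\|^2\le2$. So the estimate has variance at most $k+2$, and it costs $2k+1$ samples.

Add the proximal term $\|\cdot-x\|^2$ in the primal variable, and multiply the dual variable by $\sqrt\mu$. The descent–ascent field of the resulting problem is $1$-strongly monotone and $4/\mu$-Lipschitz. Our estimate of it has variance at most $(k+2)/\mu$. The primal part of the saddle point $w^\star$ is $\operatorname{prox}(x)$.

Projection is nonexpansive, and $w^\star$ is a fixed point of the exact projected step. Hence projected stochastic descent–ascent with stepsize $\gamma\le\mu^2/16$ satisfies

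$$
\mathbb E\|w^{t+1}-w^\star\|^2\le(1-\gamma)\,\mathbb E\|w^t-w^\star\|^2+\gamma^2(k+2)/\mu .
$$

Starting from $(x,0)$, the initial squared distance is at most $2$. Take $\gamma=\min\{\mu^2/16,\ \mu\delta^2/(2k+4)\}$. After $\lceil\gamma^{-1}\log(4/\delta^2)\rceil$ steps, the mean squared error is at most $\delta^2$. ∎

### B.2 Proof of Lemma 5

Deploying $(0,0)$ gives independent copies $\xi_j$ of $\xi$. Under (K), the vectors

$$
g_j(w)=[I,\Theta^\top]\nabla l(w,\Theta w+\xi_j)
$$

can be computed at every $w$. For fixed $w$, an average of $C\delta^{-2}$ of them has expected error at most $\delta/60$.

Under (S), put $R_0=4/\epsilon+1$. First draw $N'$ samples at each of $\pm R_0e_j$ for the primal coordinates and $\pm e_j$ for the dual coordinates. Averaged differences give an estimate $\hat\Theta=[\hat A,\hat B]$ for which

$$
\Delta:=R_0\|\hat A-A\|+\|\hat B-B\|\quad\text{satisfies}\quad\mathbb E\Delta^2\le2k/N'.
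$$

With $N'=\lceil Ck\ell_z^2\delta^{-2}\rceil$, we have $\Delta\le\delta/(240\ell_z)$ with probability at least $0.9$. Condition on such an estimate. For $w\in\mathcal B$, replacing $\Theta$ by $\hat\Theta$ changes $g_j(w)$ by at most

$$
3\ell_z\Delta+\Delta\|\nabla_zl(w,\Theta w+\xi_j)\|,
$$

whose expectation is at most $\delta/60$.

In both cases, Markov's inequality shows that an average is within $\delta/3$ of $\nabla\mathcal L(w)$ with probability at least $0.9$. Form $T$ independent averages, and select one that is within $2\delta/3$ of more than half of them. By Hoeffding's inequality, such an average exists and has error at most $\delta$, except with probability $e^{-T/4}$.

The set $\mathcal B$ has a $\delta$-net with at most $(CR_0/\delta)^k$ points. Use the same samples at all of them, and take $T=\mathcal O(k\log(2R_0/\delta))$. A union bound proves the lemma. ∎
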